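# On the Equivalence of Computable Robust Learning and Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every class of finite VC dimension is adversarially robustly PAC learnable, whatever the perturbation sets. We ask which classes keep this property when the perturbation sets are decidable and the learner must be an algorithm, as in the robust CPAC framework of Gourdeau, Lechner and Urner. We prove that a recursively enumerable class with computable ERM is robustly CPAC learnable in the realizable setting, for all decidable perturbation types, if and only if it has finite Littlestone dimension. This holds under a regularity condition that is met by all semialgebraic classes, and by any class once an irrelevant feature is added. In particular, thresholds and halfspaces over the rationals can fail to be robustly CPAC learnable, even improperly, and even when each point has at most one perturbation other than itself. The oracles that restore learnability are exactly those of PA degree. Finally, for learners with membership access to an arbitrary perturbation type, we give a characterization with no assumption on the class: finite effective VC dimension together with computable online learnability on sparse sequences.

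## 1 Introduction

Montasser et al. (2019) proved that a class of finite VC dimension can be learned robustly against every perturbation type. It is now known that this takes no more examples than ordinary learning, up to a constant factor (Montasser, 2026; Hanneke and Shaeiri, 2026). The learners in these theorems are functions that call a robust empirical risk minimizer, and they need not be algorithms.

Gourdeau et al. (2024) introduced robust computable PAC (robust CPAC) learning to study this difference. They showed that CPAC learnability and robust learnability do not together imply robust CPAC learnability. For decidable perturbation types, each of their counterexamples needs either agnostic data or a proper learner. Robust learning of VC classes is inherently improper, so the basic case remained open. Is every reasonable VC class robustly learnable by an improper algorithm on realizable data? If not, what replaces the VC dimension?

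We show that the answer to the first question is no, and that the replacement is the Littlestone dimension. As a warm-up, we turn any computable online learner into a robust CPAC learner for any decidable perturbation type (Proposition 7). This learner never evaluates the robust loss.

Our main result is the converse (Theorems 10 and 14). A computable predictor must label a point after finitely many steps, while further perturbations of its training examples may still be undiscovered. An adversary can place these perturbations after seeing the label. This forces the learner into an online game, although its data are i.i.d. and it knows a program for the perturbation type. The resulting equivalence covers all semialgebraic classes and, after adding an irrelevant feature, all recursively enumerable classes with computable ERM.

The lower bound is quantitative. Already for a finite class of $N$ thresholds, algorithms can need a factor of order $\log N$ more examples than unrestricted learners (Corollary 16). We also determine exactly how uncomputable robust learners for VC classes have to be (Theorem 17).

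Finally, we drop all assumptions on the class and let the learner query an arbitrary perturbation type. We show that precisely one property must then be added to CPAC learnability, namely computable online learnability on sufficiently fast-growing sequences (Theorem 19).

### 1.1 Related Work

**Computable Learning.** CPAC learning is due to Agarwal et al. (2020) and is characterized by the effective VC dimension (Sterkenburg, 2022; Delle Rose et al., 2023). Computable online learning was studied by Hasrati and Ben-David (2023) and Delle Rose et al. (2024). We use the online learner of Kozachinskiy and Steifer (2024), which follows work of Assos et al. (2023).

**Robust Learning.** The closest result is by Montasser et al. (2021). They characterize by the Littlestone dimension what can be learned when the perturbation type is *unknown* and the learner has a *bounded number* of calls to an attack oracle. Our lower bound concerns one fixed perturbation type, which the learner knows completely and may examine for any finite time. The two models also have different answers in general (Example 21). Our warm-up algorithm is a version of their CycleRobust that runs at prediction time. Theorems 17 and 19 use the bagging analysis of Hanneke and Shaeiri (2026). For differential privacy, an analogous passage from the VC to the Littlestone dimension was proved by Alon et al. (2019) and Bun et al. (2020).

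**Online Games and Computability.** Lower bounds for online games have been used to prove uncomputability since Bean (1976). The induction that extends our lower bound to all oracles not of PA degree is a form of a technique of Schmerl (2005); see also Harris (2017).

## 2 Problem Set-up

**Notation.** Let $[n]=\{1,\dots,n\}$. For binary strings, $y\succeq\sigma$ means that $y$ extends $\sigma$, and $\lambda$ is the empty string. The domain is $\mathbb N=\{0,1,\dots\}$. Domains such as $\mathbb Q^p$ are identified with $\mathbb N$ by a computable bijection. Classes $\mathcal H\subseteq\{0,1\}^{\mathbb N}$ are nonempty. A sample $S$ is a finite sequence of labelled points $(x_i,y_i)$, and $S^{-i}$ is $S$ without its $i$-th entry.

**Computability.** Let $(T_e)_{e\in\mathbb N}$ be a standard enumeration of Turing machines. A class is *recursively enumerably representable* (RER) if it consists of the functions computed by a recursively enumerable set of total programs. It has *computable ERM* if an algorithm maps every sample to a program for a member of the class with the fewest errors on that sample.

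An oracle $B$ has *PA degree* if it computes a total $g:\mathbb N\to\{0,1\}$ with $g(e)\ne T_e(e)$ whenever $T_e(e)$ halts. Equivalently, $B$ computes a member of every nonempty subset of $\{0,1\}^{\mathbb N}$ that is defined by a recursively enumerable list of forbidden finite patterns. No computable oracle has PA degree. The halting problem has PA degree, and so do some oracles that cannot decide it (Jockusch and Soare, 1972; Soare, 2016).

**Adversarial robustness.** A *perturbation type* $\mathcal U$ assigns to each $x$ a set $\mathcal U(x)\ni x$. It is *decidably representable* (DR) if the relation $z\in\mathcal U(x)$ is decidable. A predictor $h$ is *robustly correct* on $(x,y)$ if it equals $y$ on all of $\mathcal U(x)$. Its robust risk is
$$\mathsf R_{\mathcal U}(h;D)=\Pr_{(x,y)\sim D}\big[\exists z\in\mathcal U(x):h(z)\ne y\big].$$
A sample is *robustly realizable* if some $h\in\mathcal H$ is robustly correct on all its entries. A distribution is robustly realizable if $\inf_{h\in\mathcal H}\mathsf R_{\mathcal U}(h;D)=0$. Every sample from the support of such a distribution is robustly realizable: take $h$ whose risk is below the mass of each entry.

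**Computable robust learnability.** A *learner* is a total function $\mathcal A(S,z)\in\{0,1\}$, and its output on $S$ is the predictor $\mathcal A(S)=\mathcal A(S,\cdot)$. A *partial learner* need only be defined, for all $z$, when $S$ is robustly realizable.

**Definition 1** (Gourdeau et al., 2024). $\mathcal A$ *learns $\mathcal H$ $\mathcal U$-robustly* if there is a function $m(\epsilon,\delta)$ such that, for all $\epsilon,\delta\in(0,1)$, all robustly realizable $D$ and all $m\ge m(\epsilon,\delta)$,
$$\Pr_{S\sim D^m}\big[\mathsf R_{\mathcal U}(\mathcal A(S);D)>\epsilon\big]\le\delta .$$
The class is *$\mathcal U$-robustly CPAC learnable* if some computable learner does so.

All learning in this paper is realizable and may be improper. Our robust CPAC learners are total, and the main lower bound also applies to partial learners. The main theorem therefore does not depend on what is required on non-realizable samples.

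**Online learnability.** An online learner $L(Q,z)$ predicts the label of $z$ from the sequence $Q$ of earlier labelled points. It has *mistake bound* $M$ if it errs at most $M$ times on every sequence labelled by a member of $\mathcal H$. The least possible bound is the following dimension (Littlestone, 1988).

**Definition 2** (Littlestone dimension). A *tree of depth $d$* is a family $(h_y)_{y\in\{0,1\}^d}$ of members of $\mathcal H$. Its *cells* are the sets
$$C_\sigma=\{z: h_y(z)=y_{|\sigma|+1}\text{ for all }y\succeq\sigma\},\qquad |\sigma|<d .$$
$\mathsf{Lit}(\mathcal H)$ is the supremum of the depths of trees all of whose cells are nonempty.

**Useful facts.** We use two known results on the Littlestone dimension.

**Fact 3** (Kozachinskiy and Steifer, 2024). *If $\mathsf{Lit}(\mathcal H)=d<\infty$, there is an online algorithm with mistake bound $O(256^d)$ that accesses $\mathcal H$ only by asking for a hypothesis consistent with a realizable sample.*

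With computable ERM this gives a total computable online learner, since non-realizable histories can be recognized and answered with $0$. For an RER class it gives a computable online learner that is defined on realizable histories.

**Fact 4** (Shelah and Hodges; see Alon et al., 2019). *If $\mathsf{Lit}(\mathcal H)=\infty$, then for every $r$ there are points $z_1,\dots,z_r$ and $g_1,\dots,g_r\in\mathcal H$ with $g_j(z_i)=\mathbf 1[i\le j]$.*

Say that $\mathcal A$ has *leave-one-out bound* $c$ if, for every robustly realizable $S$, there are at most $c$ indices $i$ such that $\mathcal A(S^{-i})$ is not robustly correct on $(x_i,y_i)$.

**Fact 5.** *If $\mathcal A$ has leave-one-out bound $c$, then $\mathbb E_{S\sim D^m}\mathsf R_{\mathcal U}(\mathcal A(S);D)\le c/(m+1)$ for every robustly realizable $D$. In particular, $\mathcal A$ learns $\mathcal H$ $\mathcal U$-robustly.*

*Proof.* For $S\sim D^{m+1}$, each pair $(S^{-i},(x_i,y_i))$ has law $D^m\times D$. Average over $i$, and then apply Markov's inequality. ∎

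The next lemma is the counting argument of Hanneke and Shaeiri (2026), in the form that we need. Appendix A contains a proof.

**Lemma 6.** *Let $\mathcal G$ have VC dimension at most $v$, where $v\ge1$. Let $I\subseteq[n]$ and let $(z_i,y_i)_{i\in I}$ be labelled points. For every $R\subseteq[n]$, let $g_R\in\mathcal G$ satisfy $g_R(z_i)=y_i$ for all $i\in R\cap I$. Suppose that, for each $i\in I$, at least half of the sets $R\not\ni i$ have $g_R(z_i)\ne y_i$. Then $|I|\le25v$.*

## 3 Warm-up: Online Learnability Is Sufficient

Gourdeau et al. (2024, Section 3) derive robust CPAC learnability from a computable online learner, a perfect attack oracle, and a margin class of finite VC dimension. For DR perturbation types, the last two assumptions can be removed.

**Proposition 7.** *Suppose that $\mathcal H$ has a total computable online learner $L$ with mistake bound $M$. Then one algorithm, given membership access to any $\mathcal U$, is a learner with leave-one-out bound $M$. In particular, $\mathcal H$ is $\mathcal U$-robustly CPAC learnable for every DR $\mathcal U$.*

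*Proof.* To compute $\mathcal A(S,z)$, start with an empty list $Q$ and do the following for $t=0,1,\dots,z$.

1. Let $p=L(Q,t)$.
2. If some entry $(x,1-p)$ of $S$ has $t\in\mathcal U(x)$, give $t$ the label $1-p$ and append $(t,1-p)$ to $Q$. Otherwise give $t$ the label $p$.

Return the label given to $z$. The computations for different $z$ are initial parts of one infinite scan.

Suppose that $h\in\mathcal H$ is robustly correct on $S$. Every entry of $Q$ is labelled by $h$ and is a mistake of $L$, so the whole scan appends at most $M$ entries.

The predictor $\mathcal A(S)$ is robustly correct on $S$. Indeed, let $t\in\mathcal U(x_i)$. If $p\ne y_i$, then step 2 gives $t$ the label $y_i$. If $p=y_i=h(t)$, then no entry of $S$ can trigger a correction at $t$.

For each correction, mark one index of $S$ that triggered it. If $i$ is unmarked, induction on $t$ shows that the scans on $S$ and $S^{-i}$ coincide. Hence $\mathcal A(S^{-i})=\mathcal A(S)$ is robustly correct on $(x_i,y_i)$. At most $M$ indices are marked. ∎

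If $L$ is defined only on realizable histories, the same proof gives a partial learner.

## 4 Relating Robust CPAC and Online Learning

Section 4.1 shows how to choose a hard distribution one bit at a time. Section 4.2 builds a single decidable perturbation type in which these choices can be made against every algorithm. We deduce the characterization in Section 4.3 and determine the oracles needed for learning in Section 4.4.

### 4.1 A sequential No-Free-Lunch lemma

Fix $n,m\ge1$ and a possibly partial function $\mathcal A(S,z)$. Fix also distinct points $a$ and $c_i^0,c_i^1$ for $i\in[n]$. We call the latter *centers*. Put $\rho=\min\{1,n/(2m)\}$. For $y\in\{0,1\}^n$, define
$$D_y(a,0)=1-\rho,\qquad D_y(c_i^{y_i},y_i)=\rho/n\quad(i\in[n]).$$
When $\rho=1$, the point $a$ is not needed. Given points $z_1,z_2,\dots$, let
$$\mathrm{err}_j(y)=\Pr_{S\sim D_y^m}[\mathcal A(S,z_j)\ne y_j],\qquad
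\Phi(\sigma)=2^{|\sigma|-n}\sum_{y\succeq\sigma}\ \sum_{j\le|\sigma|}\mathrm{err}_j(y).$$
For $\sigma\in\{0,1\}^{i-1}$, the *verdict after $\sigma$* is the bit $\beta$ that maximizes $\Phi(\sigma\beta)$, with ties resolved as $0$.

The verdict is computed by rational arithmetic from the finitely many values $\mathcal A(S,z_j)$ with $j\le i$, $S\in\operatorname{supp}(D_y)^m$ and $y\succeq\sigma$. It is defined when all these values are. It does not involve $z_{i+1},\dots,z_n$, so these points may be chosen after it is known.

**Lemma 8.** *Let $b\in\{0,1\}^n$. Suppose that, for every $i$, the bit $b_i$ is the verdict after $b_1\dots b_{i-1}$ and $z_i\in\mathcal U(c_i^{b_i})$. If $\mathcal A(S)$ is total for all $S\in\operatorname{supp}(D_b)^m$, then*
$$\mathbb E_{S\sim D_b^m}\mathsf R_{\mathcal U}(\mathcal A(S);D_b)\ge\rho/4 .$$

*Proof.* Let $\sigma=b_1\dots b_{i-1}$, and let $y,y'\succeq\sigma$ differ only in coordinate $i$. A sample that contains neither $c_i^0$ nor $c_i^1$ has the same probability under $D_y^m$ and $D_{y'}^m$. The prediction at $z_i$ made from this sample is wrong for exactly one of $y,y'$. Therefore
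$$\mathrm{err}_i(y)+\mathrm{err}_i(y')\ge(1-\rho/n)^m\ge1-\rho m/n\ge\tfrac12 .$$
Such pairs partition the extensions of $\sigma$, so
$$\Phi(\sigma b_i)\ge\frac{\Phi(\sigma0)+\Phi(\sigma1)}2=\Phi(\sigma)+2^{|\sigma|-n}\sum_{y\succeq\sigma}\mathrm{err}_i(y)\ge\Phi(\sigma)+\frac14 .$$
Since $\Phi(\lambda)=0$, we get $\sum_j\mathrm{err}_j(b)=\Phi(b)\ge n/4$. An error at $z_j$ is a robust error on $(c_j^{b_j},b_j)$, and this example has mass $\rho/n$. ∎

The robust No-Free-Lunch theorem of Gourdeau et al. (2024) fixes all points in advance, so it applies to a class only through shattering. Lemma 8 lets the points follow a branch of a Littlestone tree.

### 4.2 The lower bound

To keep the perturbation type decidable, the adversary must be able to play arbitrarily large points. This leads to the following variant of Definition 2.

**Definition 9** (Essential Littlestone dimension). $\mathsf{Lit}^\infty(\mathcal H)$ is the supremum of the depths of trees all of whose cells are infinite.

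**Theorem 10.** *For every RER class $\mathcal H$ there is a DR perturbation type $\mathcal U$, with $|\mathcal U(x)|\le2$ for all $x$, that has the following property. Let $\mathcal A$ be a partial learner that is computable, or computable from an oracle not of PA degree. Let $m\ge1$ and $1\le n\le\mathsf{Lit}^\infty(\mathcal H)-2$ be integers. Then some robustly realizable $D$ satisfies*
$$\mathbb E_{S\sim D^m}\mathsf R_{\mathcal U}(\mathcal A(S);D)\ge\min\Big\{\frac14,\frac n{8m}\Big\}.$$
*In particular, if $\mathsf{Lit}^\infty(\mathcal H)=\infty$, then no such $\mathcal A$ learns $\mathcal H$ $\mathcal U$-robustly.*

*Proof.* **The perturbation type.** Fix a computable enumeration of total programs for $\mathcal H$. A *gadget* consists of a number $n\ge1$, a tree of depth $n+2$ given by positions in this enumeration, and a tuple $(e_1,\dots,e_n)$ of machine indices. Membership in the cells of a gadget is uniformly decidable. Each gadget makes $3n+1$ *requests* for points:

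- It requests $a,c_1^0,\dots,c_n^0$ from $C_\lambda$, and $c_1^1,\dots,c_n^1$ from $C_0$. These requests are active at every stage.
- Its request for $z_i$ is active at stage $t$ if, for every $j<i$, the computation $T_{e_j}(e_j)$ halts within $t$ steps with an output $b_j\in\{0,1\}$. It then asks for a point of $C_{01b_1\dots b_{i-1}}$.

List the requests of all gadgets computably. At stage $t=0,1,\dots$, consider the first $t$ requests. Give the point $t$ to the first of them that is active, is unfilled, and has $t$ in its cell, if there is one.

No point is used twice. An active request with an infinite cell is eventually filled, because each of the finitely many earlier requests takes at most one point.

Whenever the points $c_i^\beta$ and $z_i$ of a gadget are both assigned, set
$$\mathcal U(c_i^\beta)=\{c_i^\beta,z_i\}.$$
For all other points set $\mathcal U(x)=\{x\}$. To decide whether $z\in\mathcal U(x)$, run the construction through stage $\max\{x,z\}$. Thus $\mathcal U$ is DR.

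**Realizability.** Fix $n$, $m$ and $\mathcal A$, and let $B$ be an oracle, not of PA degree, that computes $\mathcal A$. Fix a tree of depth $n+2$ with infinite cells, passing to a subtree of a deeper one if necessary. We consider only gadgets with this tree, and we name them by their tuples. They have the following property.

> $(\ast)$ Suppose that $T_{e_j}(e_j)=b_j\in\{0,1\}$ for all $j<i$. Then $z_1,\dots,z_i$ are assigned. If moreover $i=n$, or $T_{e_i}(e_i)$ does not halt with a bit, then $D_y$ is robustly realizable for every $y\succeq b_1\dots b_{i-1}$.

The first statement holds because the cells are infinite. Under the additional assumption, no $z_j$ with $j>i$ is assigned. By the definition of the cells, $h_{01y}$ labels $a$ with $0$, every $c_j^\beta$ with $\beta$, and $z_j$ with $y_j$ for $j\le i$. So it has robust risk zero on $D_y$.

**Matching the verdicts.** Call a tuple *$i$-good* if, for all $j\le i$, the computation $T_{e_j}(e_j)$ halts with a bit $b_j$, and $b_j$ is the verdict after $b_1\dots b_{j-1}$ for the points of that gadget. The set of $i$-good tuples is recursively enumerable relative to $B$.

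We claim that, for every $i\le n$ and all $e_{i+1},\dots,e_n$, there are $e_1,\dots,e_i$ such that $(e_1,\dots,e_n)$ is $i$-good. This is trivial for $i=0$. Assume it for $i-1$, and fix $e_{i+1},\dots,e_n$. We define a function $g$ computable from $B$.

On input $e$, search for $e_1,\dots,e_{i-1}$ such that
$$(e_1,\dots,e_{i-1},e,e_{i+1},\dots,e_n)$$
is $(i-1)$-good. The search succeeds by the induction hypothesis. Find the point $a$, the centers and $z_1,\dots,z_i$ of this gadget. Then run in parallel $T_e(e)$ and the computation of the verdict after $b_1\dots b_{i-1}$, until one of the following happens:

- The verdict is found. Then $g(e)$ is the verdict.
- $T_e(e)$ halts with a bit. Then $g(e)=1-T_e(e)$.

If the second event never happens, then by $(\ast)$ all samples needed for the verdict are robustly realizable. So $\mathcal A$ is defined on them, and the first event happens. Hence $g$ is total and $\{0,1\}$-valued.

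Since $B$ does not have PA degree, $g(e)=T_e(e)$ for some $e$. For this $e$ the value of $g$ came from the first event, so the tuple that was found is $i$-good. This proves the claim.

**The hard distribution.** Take an $n$-good tuple, with bits $b$. By $(\ast)$ with $i=n$, the distribution $D_b$ is robustly realizable. Lemma 8 gives the stated bound.

For the last statement, a successful learner has expected robust risk at most $1/5$ for $m\geq m(1/10,1/10)$. This contradicts the bound with $n=2m$. ∎

For a class $\mathcal H$, let $\mathcal H^+$ be the class of functions $(x,s)\mapsto h(x)$ on $\mathbb N\times\mathbb N$, for $h\in\mathcal H$. This is $\mathcal H$ with one irrelevant feature.

**Remark 11.** The proof gives three further statements.

(a) *Metric balls.* We may add $c_i^0,c_i^1$ to $\mathcal U(z_i)$, since no $D_y$ puts mass on $z_i$. Then $\mathcal U$ is symmetric. Its sets are the closed unit balls of a computable metric with values in $\{0,1,2\}$.

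(b) *One perturbation type for all classes.* For the classes $\mathcal H^+$, let a gadget list points $x_\sigma$, one for each node of the tree, in place of hypotheses. Fill a request at node $\sigma$ with $(x_\sigma,s)$. Here $s$ encodes the gadget, the name of the request and, for $z_i$, the halting computations of $T_{e_j}(e_j)$ for $j<i$. Property $(\ast)$ holds whenever $x_\sigma\in C_\sigma$ for all $\sigma$ in some tree of $\mathcal H$, and the rest of the proof is unchanged. This $\mathcal U$ is decidable in polynomial time and does not depend on $\mathcal H$.

(c) *Randomization does not help.* Suppose that a randomized algorithm almost surely returns a total predictor on robustly realizable samples. The probability that it labels $z$ with $1$ can be computed to within $1/6$. So a deterministic partial learner can always choose a label that has probability at least $1/3$. This multiplies the expected robust risk by at most $3$.

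### 4.3 Robust CPAC learnability is characterized by the Littlestone dimension

The two dimensions are finite together under a regularity condition familiar from model theory.

**Definition 12** (Uniform finiteness). $\mathcal H$ is *uniformly finite* if for every $N$ there is a $K$ with the following property. For all $g_1,\dots,g_N\in\mathcal H$ and bits $\beta_1,\dots,\beta_N$, the set $\{z:g_j(z)=\beta_j\text{ for all }j\}$ is infinite whenever it has at least $K$ elements.

The following classes are uniformly finite.

- Every class $\mathcal H^+$, with $K=1$.
- Halfspaces over $\mathbb Q^p$, with $K=2$, because a convex set with two rational points has infinitely many. More generally, $K=r^N+1$ works if every hypothesis and its complement are unions of at most $r$ convex sets. This covers boxes and decision trees of bounded size.
- Every semialgebraic class over the real algebraic numbers, meaning a class defined by one first-order formula with varying parameters. This is the uniform finiteness theorem for real closed fields (van den Dries, 1998, Chapter 3). These classes are also RER and have computable ERM, by Tarski's decision procedure. They include polynomial threshold functions of bounded degree and ReLU networks of a fixed architecture.

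**Lemma 13.** *If $\mathcal H$ is uniformly finite and $\mathsf{Lit}(\mathcal H)=\infty$, then $\mathsf{Lit}^\infty(\mathcal H)=\infty$.*

*Proof.* Fix $d$, take $K$ for $N=2^d$, and apply Fact 4 with $r=KN$. Write $\langle y\rangle$ for the integer with binary expansion $y\in\{0,1\}^d$, and set $h_y=g_{K(\langle y\rangle+1)}$.

Given $\sigma$, let $s=\langle\sigma10\dots0\rangle$. For $Ks<i\le K(s+1)$, we have $h_y(z_i)=1$ exactly when $\langle y\rangle\ge s$. For $y\succeq\sigma$, this is equivalent to $y_{|\sigma|+1}=1$. So $C_\sigma$ contains these $K$ distinct points. It is defined by at most $N$ hypotheses and is therefore infinite. ∎

We can now state the main result.

**Theorem 14.** *Let $\mathcal H$ be a uniformly finite RER class with computable ERM. The following are equivalent:*

1. *$\mathsf{Lit}(\mathcal H)<\infty$.*
2. *$\mathcal H$ is $\mathcal U$-robustly CPAC learnable for every DR $\mathcal U$.*
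3. *$\mathcal H$ is $\mathcal U$-robustly CPAC learnable for every DR $\mathcal U$ with $|\mathcal U(x)|\le2$ for all $x$.*

*In particular, for every RER class $\mathcal H$ with computable ERM, $\mathcal H^+$ is robustly CPAC learnable for all DR perturbation types if and only if $\mathcal H$ is online learnable.*

*Proof.* Fact 3 and Proposition 7 give (1)⇒(2), and (2)⇒(3) is immediate. Lemma 13 and Theorem 10 give (3)⇒(1). The class $\mathcal H^+$ is uniformly finite, inherits both computability assumptions, and has the same Littlestone dimension as $\mathcal H$. ∎

If partial learners are admitted, the same proof works without computable ERM.

**Corollary 15.** *For every $p\ge1$ there is a DR perturbation type $\mathcal U$ on $\mathbb Q^p$, with $|\mathcal U(x)|\le2$, such that no class containing the thresholds $x\mapsto\mathbf 1[x_1\le\theta]$, $\theta\in\mathbb Q$, is $\mathcal U$-robustly CPAC learnable.*

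*Proof.* The thresholds form an RER class of infinite Littlestone dimension whose nonempty cells are infinite. Apply Theorem 10, and note that a learner for a larger class also learns the thresholds. ∎

Thresholds have VC dimension one and are properly CPAC learnable. They are also properly robustly PAC learnable for this $\mathcal U$, because its sets have bounded size (Attias et al., 2022). Corollary 15 thus strengthens both impossibility theorems in Section 4.1 of Gourdeau et al. (2024).

Computability has a statistical price even for finite classes.

**Corollary 16.** *Let $\mathcal H$ consist of $N\ge8$ distinct thresholds on $\mathbb Q$ with rational parameters. For some DR $\mathcal U$, the best worst-case expected robust risk of a computable learner on $m$ examples is $\Theta(\min\{1,\log N/m\})$. Unrestricted learners achieve $O(1/m)$.*

*Proof.* Here $\mathsf{Lit}^\infty(\mathcal H)=\mathsf{Lit}(\mathcal H)=\lfloor\log_2N\rfloor$. Use Theorem 10 for the lower bound, and Proposition 7 with the halving algorithm for the upper bound. The last statement is part of Theorem 17 below. ∎

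### 4.4 The oracles that robustly learn VC classes

**Theorem 17.** *Let $\mathcal H$ be RER with VC dimension at most $v$, where $v\ge1$. For every DR $\mathcal U$, every oracle of PA degree computes a learner with leave-one-out bound $25v$. If $\mathsf{Lit}^\infty(\mathcal H)=\infty$, there is a DR $\mathcal U$ such that an oracle computes a $\mathcal U$-robust learner for $\mathcal H$ if and only if it has PA degree.*

The proof is in Appendix B. By the first statement, robust learners for such classes need not be able to decide the halting problem. Corollary 15 therefore cannot be proved by deciding the halting problem with a learner as an oracle.

## 5 A Characterization for Arbitrary Classes

We now remove all assumptions on $\mathcal H$. We let $\mathcal U$ range over all perturbation types and give the learner an oracle for the relation $z\in\mathcal U(x)$, both in training and in prediction. For DR types, this oracle adds no power.

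Recall that the *effective VC dimension* $c\text{-}\mathsf{VC}(\mathcal H)$ is the least $v$ for which an algorithm, called a witness, maps every set of $v+1$ points to a labelling that no member of $\mathcal H$ realizes. In our second dimension, the witness must label each point before it sees the next. In return, it may insist that the next point be large.

**Definition 18** (Sparse Littlestone dimension). Let $u:\mathbb N\to\mathbb N$ satisfy $u(t)\ge t$. A sequence $t_1,t_2,\dots$ is *$u$-sparse* if $t_j>u(t_{j-1})$ for all $j$, where $t_0=0$. A *sparse $k$-witness* for $\mathcal H$ is a pair of total computable functions $u$ and $w:\mathbb N^*\to\{0,1\}$ such that, for every $u$-sparse $t_1,\dots,t_{k+1}$, no $h\in\mathcal H$ satisfies
$$h(t_j)=w(t_1,\dots,t_j)\quad\text{for all }j\in[k+1].$$
We write $s\text{-}\mathsf{Lit}(\mathcal H)$ for the least such $k$, and set it to $\infty$ if there is none.

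**Theorem 19.** *For every class $\mathcal H$, the following are equivalent:*

1. *$c\text{-}\mathsf{VC}(\mathcal H)<\infty$ and $s\text{-}\mathsf{Lit}(\mathcal H)<\infty$.*
2. *There are an oracle machine $\mathcal A$ and a constant $c$ such that, for every $\mathcal U$, $\mathcal A^{\mathcal U}$ is a learner with leave-one-out bound $c$.*
3. *For every $\mathcal U$, some learner computable from $\mathcal U$ learns $\mathcal H$ $\mathcal U$-robustly.*

The proof is in Appendix C. For sufficiency, we run the scan of Proposition 7 and use bagging on the finite intervals that the witness skips. For necessity, we build $\mathcal U$ by finite extensions. A learner that cannot be defeated in this way yields a sparse witness through its verdicts.

**Corollary 20.** *For every class $\mathcal H$, the class $\mathcal H^+$ satisfies the conditions of Theorem 19 if and only if $\mathcal H$ has a total computable online learner with a finite mistake bound.*

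*Proof.* Proposition 7 gives the "if" direction. Conversely, let $(u,w)$ be a sparse $k$-witness for $\mathcal H^+$. The online learner stores points $t_1,\dots,t_j$, one for each mistake so far. Given $x$, it finds a point $t=(x,s)$ whose code exceeds $u(t_j)$, and predicts $1-w(t_1,\dots,t_j,t)$. It stores $t$ if this is wrong. A run with $k+1$ mistakes would contradict Definition 18. ∎

**Example 21.** Thresholds $\mathbf 1[z\le\theta]$ on $\mathbb N$ have infinite Littlestone dimension. However, $u(t)=t$, $w(t_1)=0$ and $w(t_1,t_2)=1$ define a sparse $1$-witness, and the effective VC dimension is $1$. So these thresholds are robustly CPAC learnable for every DR $\mathcal U$, unlike thresholds on $\mathbb Q$. This shows that uniform finiteness cannot simply be omitted from Theorem 14.

## 6 Conclusion

The theorem that VC classes are robustly learnable has no computable counterpart, even for improper learners on realizable data. For uniformly finite RER classes with computable ERM, the worst case over decidable perturbation types falls into three regimes. Classes of finite Littlestone dimension are learned by algorithms. The other VC classes need exactly an oracle of PA degree. The remaining classes are not learnable at all.

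Two questions remain open. First, for classes that are not uniformly finite, Theorem 19 is exact when all perturbation types are considered. If only decidable types are considered, we have a sufficient condition (Theorem 19) and, for RER classes, a necessary one (Theorem 10), but no exact characterization. Second, our hard perturbation types are constructed for the purpose. It would be useful to know which geometric assumptions on the perturbation sets make finite VC dimension sufficient again.

## A Proof of Lemma 6

Let $q=|I|$. We may assume $q\ge v$. Draw $R\subseteq[n]$ uniformly, and let $E(R)=\{i\in I:g_R(z_i)\ne y_i\}$. By assumption, $\mathbb E|E(R)|\ge q/4$ and $E(R)\cap R=\emptyset$. The second property gives $\Pr[E(R)=E]\le2^{-|E|}$ for each fixed set $E$.

By Sauer's lemma, $E(R)$ takes at most $(\mathrm e q/v)^v$ values. Jensen's inequality now gives
$$2^{q/4}\le\mathbb E\,2^{|E(R)|}=\sum_E2^{|E|}\Pr[E(R)=E]\le(\mathrm e q/v)^v .$$
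So $x=q/v$ satisfies $2^{x/4}\le \mathrm e x$, which fails for all $x\ge25$. ∎

## B Proof of Theorem 17

Say that $h$ *$t$-fits* a sample $S$ if $h(z)=y_i$ for all $i$ and all $z\in\mathcal U(x_i)$ with $z\le t$. Let $P$ be the set of total functions $\mathcal A(S,z)\in\{0,1\}$ that satisfy the following constraint whenever some member of $\mathcal H$ $t$-fits $S$:
$$\big|\{i:\mathcal A(S^{-i},z)\ne y_i\text{ for some }z\in\mathcal U(x_i),\ z\le t\}\big|\le25v .$$
Each constraint forbids finitely many finite patterns, which can be computed because $\mathcal U$ is DR. The relevant pairs $(S,t)$ can be enumerated because $\mathcal H$ is RER. Taking $t$ large shows that every member of $P$ has leave-one-out bound $25v$. So the first statement follows once we show that $P$ is nonempty.

Let $\mathcal G$ be the closure of $\mathcal H$ in $\{0,1\}^{\mathbb N}$. It has the same finite restrictions as $\mathcal H$, and hence the same VC dimension. For a sample $S$, the sets $\{g\in\mathcal G:g\text{ $t$-fits }S\}$ are closed and decrease with $t$. By compactness, we can choose $g_S\in\mathcal G$ that lies in all of them that are nonempty. Define $\mathcal A(S,z)$ as the majority of $g_{S'}(z)$ over the $2^{|S|}$ subsequences $S'$ of $S$, with ties resolved as $0$.

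Suppose that a member of $\mathcal H$ $t$-fits $S$. Then $g_{S'}$ $t$-fits $S'$ for every subsequence $S'$. Let $I$ be the set of indices counted in the constraint, and choose an offending point $z_i\le t$ for each $i\in I$. Lemma 6 applies, with $g_R$ the function chosen for the subsequence indexed by $R$. It gives $|I|\le25v$, so $\mathcal A\in P$.

The second statement follows from the first and Theorem 10. ∎

## C Proof of Theorem 19

The implication (2)⇒(3) is Fact 5.

### C.1 Sufficiency: (1)⇒(2)

Fix a sparse $k$-witness $(u,w)$, and a VC witness on sets of size $v+1$, where $v\ge1$.

**Finite intervals.** For a finite interval $F$, let $\mathcal G_F$ be the set of labellings of $F$ that differ from the output of the VC witness on every subset of size $v+1$. This set is computable from $F$. It has VC dimension at most $v$ and contains the restriction of every $h\in\mathcal H$.

For a sample $S$, let $g_{F,S}$ be the lexicographically first member of $\mathcal G_F$ that equals $y_i$ on $\mathcal U(x_i)\cap F$ for all $i$. If there is none, take the first member of $\mathcal G_F$. Let $\mathrm{Bag}_F(S)$ be the pointwise majority of $g_{F,S'}$ over all subsequences $S'$ of $S$, with ties resolved as $0$. It is computed with finitely many queries to $\mathcal U$.

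If $S$ is robustly realizable, Lemma 6 shows that there are at most $25v$ indices $i$ for which $\mathrm{Bag}_F(S^{-i})$ differs from $y_i$ somewhere on $\mathcal U(x_i)\cap F$.

**The learner.** Given $S$, put $t_0=0$. For $j<k$, let $t_{j+1}$ be the least $t>u(t_j)$ such that some entry $(x,y)$ of $S$ has
$$t\in\mathcal U(x)\quad\text{and}\quad y=w(t_1,\dots,t_j,t).$$
If there is no such $t$, the sequence ends at $t_j$. Put $F_j=[t_j,u(t_j)]$.

To label $z$, find the largest $j$ for which $t_j$ exists and $t_j\le z$. This needs only a search up to $z$. Then return
$$\mathcal A^{\mathcal U}(S,z)=\begin{cases}\mathrm{Bag}_{F_j}(S)(z)&\text{if }z\in F_j,\\ 1-w(t_1,\dots,t_j,z)&\text{otherwise.}\end{cases}$$
This function is total for every $\mathcal U$.

**The leave-one-out bound.** Let $h\in\mathcal H$ be robustly correct on $S$. Then $h(t_j)=w(t_1,\dots,t_j)$ for each $j\ge1$ for which $t_j$ exists. For each such $t_j$, mark one index of $S$ that satisfies its defining condition. At most $k$ indices are marked. For unmarked $i$, the sample $S^{-i}$ produces the same points $t_j$ and the same intervals.

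Let $i$ be unmarked, let $z\in\mathcal U(x_i)$ lie outside all the intervals, and let $j$ be as in the definition of the learner. Then $z>u(t_j)$. Suppose that $y_i=w(t_1,\dots,t_j,z)$. If $j<k$, then $t_{j+1}$ exists and is at most $z$, contrary to the choice of $j$. If $j=k$, then $h$ and the sparse sequence $t_1,\dots,t_k,z$ contradict Definition 18. Hence $\mathcal A^{\mathcal U}(S^{-i},z)=y_i$.

So an unmarked index can fail only inside one of the at most $k+1$ intervals. This proves (2) with $c=k+25v(k+1)$.

### C.2 Necessity: (3)⇒(1)

Taking $\mathcal U(x)=\{x\}$ gives a total computable PAC learner. The usual argument (Agarwal et al., 2020; Sterkenburg, 2022) then shows that $c\text{-}\mathsf{VC}(\mathcal H)<\infty$. Namely, choose $m$ for which the expected error on realizable distributions is below $1/4$. Given $2m$ points, compute the expected error under the uniform distribution for each of their labellings. The average over labellings is at least $1/4$, since at least half of the points are unseen. A labelling with the largest error is therefore not realized by $\mathcal H$.

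Now suppose that $s\text{-}\mathsf{Lit}(\mathcal H)=\infty$. We construct a perturbation type for which (3) fails.

**Conditions.** A *condition* is a pair $(E,N)$, where $E$ is a finite set of pairs $(x,z)$ with $x<z\le N$. It describes the perturbation type $\mathcal U_E(x)=\{x\}\cup\{z:(x,z)\in E\}$. A condition $(E',N')$ *extends* $(E,N)$ if $N'\ge N$, $E'\supseteq E$, and every $(x,z)\in E'\setminus E$ has $x>N$.

A *limit* of a condition is the perturbation type described by the union of a chain of extensions that starts at that condition and has $N\to\infty$. A limit of $(E,N)$ agrees with $\mathcal U_E$ on all $x\le N$.

An oracle machine *halts under* $(E,N)$ on an input if, with oracle $\mathcal U_E$, it returns a bit and queries only pairs of points that are at most $N$. Adding pairs whose second coordinate exceeds $N$ does not change such a computation.

**Claim.** *For every oracle machine $\mathcal A$, every $m\ge1$ and every condition $p$, there is an extension $q$ of $p$ such that the following holds for each limit $\mathcal U$ of $q$. Either $\mathcal A^{\mathcal U}$ is not a learner, or its expected robust risk on $m$ examples is at least $1/4$ for some robustly realizable distribution.*

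The claim finishes the proof. Apply it successively to all pairs $(\mathcal A,m)$, increasing $N$ after each step. No learner computable from the resulting limit $\mathcal U$ learns $\mathcal H$ $\mathcal U$-robustly.

*Proof of the claim.* Suppose first that there are an extension $q$ of $p$ and an input on which $\mathcal A$ halts under no extension of $q$. A halting computation makes finitely many queries, so $\mathcal A^{\mathcal U}$ returns no bit on this input for any limit $\mathcal U$ of $q$. This $q$ is as required.

Otherwise, given any extension of $p$ and finitely many inputs, exhaustive search finds a further extension under which $\mathcal A$ halts on all of them. Put $n=2m$, so that $\rho=1$ in Section 4.1.

Consider the following computable procedure. It reads up to $3n$ points, one at a time, and answers each with a bit. It maintains a condition $(E,N)$ that extends $p$ and initially equals $p$. It aborts if the next point is at most the current $N$.

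- The first $2n$ points are named $c_1^0,c_1^1,\dots,c_n^0,c_n^1$. On reading $c_i^\beta$, the procedure raises $N$ to this point and answers $\beta$.
- The remaining points are named $z_1,\dots,z_n$. On reading $z_i$, it adds $(c_i^0,z_i)$ and $(c_i^1,z_i)$ to $E$ and raises $N$ to $z_i$. The result still extends $p$, because the centers exceed the bound of $p$. It then moves to the first extension found under which $\mathcal A$ halts on $(S,z_i)$ for every sequence $S$ of $m$ examples of the form $(c_j^\beta,\beta)$. It answers with the verdict $b_i$ after $b_1\dots b_{i-1}$.

No step changes an earlier halting computation. The searches add no pair whose first coordinate is a center, because all centers are at most $N$ by then.

Let $w(t_1,\dots,t_j)$ be the $j$-th answer of the procedure, or $0$ if there is none. Let $u(t)$ be the maximum of $t$ and of all values of $N$ reached on sequences of length at most $3n$ with entries at most $t$, including the empty sequence. Both functions are total and computable. The procedure never aborts on a $u$-sparse sequence.

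By assumption, $(u,w)$ is not a sparse $(3n-1)$-witness. Hence there are a $u$-sparse sequence of length $3n$ and an $h\in\mathcal H$ that agrees with all the answers on it. Let $q$ be the final condition of this run, and let $\mathcal U$ be a limit of $q$. For all $i$ and $\beta$,
$$\mathcal U(c_i^\beta)=\{c_i^\beta,z_i\},\qquad h(c_i^\beta)=\beta,\qquad h(z_i)=b_i .$$
So $h$ has robust risk zero on $D_b$. The computations that determined the verdicts are also computations of $\mathcal A^{\mathcal U}$. If $\mathcal A^{\mathcal U}$ is a learner, Lemma 8 shows that its expected robust risk on $D_b$ is at least $1/4$. ∎
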